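# The Existence of Positive Multipliers, and of Schmüdgen Certificates on Compact Sets, Is a Semialgebraic Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real polynomial may become a sum of squares after multiplication by a strictly positive polynomial. Likewise, the duality gap of a polynomial program may vanish after redundant constraints are added. Both properties involve certificates of arbitrary degree. We prove that, for a fixed degree and number of variables, the first property is a semialgebraic condition on the coefficients. We prove the same for the second when the feasible set is compact, the number of constraints is fixed, and the certificates are those of Schmüdgen. No regularity of the constraints or minimizers is assumed. These results do not come from a degree bound: the least degree of a positive multiplier is unbounded already for polynomials of degree 8 in four variables. The proof does not produce the defining inequalities explicitly.

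**Key words.** Dual estimates, sums of squares, positive multipliers, bad points, finite convergence, semialgebraic sets.

We consider the polynomial programming problem

$$f^*=\inf_{x\in X}f(x),\qquad X=\{x\in\mathbb R^n:\ g_1(x)\ge0,\dots,g_r(x)\ge0\}.\tag{1}$$

An equation is written as two inequalities, and "sum of squares" is abbreviated to sos. For $I\subseteq\{1,\dots,r\}$ put $g_I=\prod_{j\in I}g_j$, with $g_\emptyset=1$. Each inequality $q^2g_I\ge0$ follows from the constraints. Shor [22] proposed adding redundant constraints in order to improve the Lagrangian dual estimate. When all these inequalities are admitted, a lower estimate $\gamma$ is certified by the membership of $f-\gamma$ in

$$T(g)=\Big\{\sum_I\sigma_Ig_I:\ \sigma_I\text{ sos}\Big\}.\tag{2}$$

We say that *the gap can be closed* if $f-f^*\in T(g)$. For compact $X$, every polynomial positive on $X$ belongs to $T(g)$, by Schmüdgen's theorem [19]. The estimates then approach $f^*$, but they need not reach it.

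Without constraints, the gap can be closed exactly when $f-f^*$ is sos. For the remaining polynomials Shor suggested multiplication by a positive polynomial, and he left open how to find one.

When do these two devices succeed? The degrees of the certificates are unrestricted, so the successful instances of a given size form, a priori, only a countable union of semialgebraic sets. We show that they form a single semialgebraic set, both for positive multipliers and for problem (1) with compact $X$. Sections 1 and 2 state the results. Sections 3–5 derive them from a theorem on linear equations whose unknowns are sums of squares.

Throughout, *semialgebraic* subsets of coefficient spaces are defined by finitely many polynomial equations and inequalities with integer coefficients. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. Standard facts of real algebra are taken from [5].

## 1. The Problem of Finding a Positive Multiplier

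A *positive multiplier* of $P\in\mathbb R[x_1,\dots,x_n]$ is a polynomial $P_0$, strictly positive on $\mathbb R^n$, such that $P_0P$ is sos. A point $a\in\mathbb C^n$ is a *bad point* of $P$ if $h(a)=0$ for every real polynomial $h$ such that $h^2P$ is sos.

THEOREM 1. *Fix $n$ and $d$. Among the real polynomials $P$ of degree at most $d$ in $n$ variables, those with a positive multiplier form a semialgebraic set. The pairs $(P,a)$ such that $a$ is a bad point of $P$ also form a semialgebraic set.*

A bound for $\deg P_0$ in terms of $n$ and $d$ would give the first assertion at once, by Tarski's theorem. There is no such bound.

THEOREM 2. *There are polynomials $\Phi_\varepsilon$, $\varepsilon>0$, of degree 8 in four variables, each having a positive multiplier, such that the least degree of a positive multiplier tends to infinity as $\varepsilon\to0$.*

EXAMPLE. The variables are $t$ and $y=(y_0,y_1,y_2)$. Put $s=1+t^2$, let $\theta_1,\dots,\theta_4$ be the roots of $\theta^4+\theta+s$, and define

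$$\begin{aligned}\Phi&=\prod_{j=1}^4(y_0+\theta_jy_1+\theta_j^2y_2)\\&=y_0^4-y_0y_1^3+3y_0^2y_1y_2+y_0y_2^3+s(y_1^4-4y_0y_1^2y_2+2y_0^2y_2^2-y_1y_2^3)+s^2y_2^4,\end{aligned}$$

$$\Phi_\varepsilon=\Phi+\varepsilon s^2\|y\|^4 .$$

The norm form, and the Galois argument below, are adapted from Scheiderer's construction over $\mathbb Q$ [18].

*Proof of Theorem 2.* For $s\ge1$ no root $\theta_j$ is real, so $\Phi$ is a sum of two squares of quadratic forms in $y$. Regard $\Phi_\varepsilon/s^2$ as a quartic in $y$ depending polynomially on $w=1/s$. For each $w\in[0,1]$ it has a positive definite Gram matrix with respect to the six quadratic monomials. Gram matrices of the same form differ by elements of a fixed linear space. A partition of unity and the Weierstrass theorem therefore give a Gram matrix $G(w)$ that is polynomial in $w$ and positive definite on $[0,1]$.

In the triangular decomposition $G(1/s)=LDL^T$, all entries are rational functions of $t$ without real poles, and the diagonal entries of $D$ are positive. Positive univariate polynomials are sos, so clearing denominators gives a positive multiplier.

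Suppose that along a sequence $\varepsilon\to0$ there are positive multipliers $P_0$ of bounded degree. Taking the terms of lowest degree in $y$ shows that $P_0(t,0)\Phi_\varepsilon$ is sos. Normalize the coefficients of $P_0(t,0)$ and pass to a convergent subsequence. The sos cone in bounded degree is closed, so

$$h(t)\Phi=\sum_l q_l^2,\qquad h\ne0,$$

where the $q_l$ are quadratic forms in $y$ over $\mathbb R(t)$.

The polynomial $\theta^4+\theta+1+t^2$ is irreducible, as one sees by viewing it as a quadratic in $t$. Its resolvent $z^3-4sz-1$ is irreducible over $\mathbb R(t)$ too, since a root would be a polynomial dividing 1. Hence the Galois group contains $A_4$ and is transitive on pairs of roots.

The four lines $y_0+\theta_jy_1+\theta_j^2y_2=0$ meet in the six distinct points $(\theta_j\theta_k,-\theta_j-\theta_k,1)$. A complex conjugate pair of roots gives a point defined over a real closure of $\mathbb R(t)$, and all $q_l$ vanish there. By transitivity they vanish at all six points. Each line contains three of these, so each $q_l$ vanishes on four lines. Thus all $q_l$ are zero, a contradiction. ∎

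If a nonzero multiplier is allowed to have zeros, then every nonnegative polynomial has one by Artin's theorem, and its degree is bounded in terms of $n$ and $d$ (see [13]). Strict positivity changes the problem, because real bad points exist. They were noticed by Straus and studied by Delzell [8]. Benoist [3] showed that bad points may be nonreal, and that a polynomial may be a sum of squares of formal power series at a bad point. Theorem 1 therefore cannot be obtained by examining each real zero separately through its Taylor series.

## 2. Problems with a Compact Feasible Set

THEOREM 3. *Fix $n$, $d$ and $r$. Consider the tuples $(f,g_1,\dots,g_r)$ of real polynomials of degree at most $d$ in $n$ variables for which $X$ is nonempty and compact. Those with $f\in T(g)$ form a semialgebraic set. So do those for which the gap can be closed.*

In particular, the polynomials of degree at most $d$ in a fixed compact preordering $T(g)$ form a semialgebraic cone. The theorem includes nonconvex quadratic programs over polytopes, where redundant constraints are formed from products of the linear ones [22, Section 3]. It also applies to the problem on the nonnegative orthant [22, Section 2].

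COROLLARY. *For fixed $n$ and even $d$, the forms $P$ of degree $d$ in $n$ variables such that $(x_1^2+\dots+x_n^2)^kP$ is sos for some $k$ form a semialgebraic cone. So do the symmetric $n\times n$ matrices $(c_{jl})$ for which $\sum c_{jl}x_j^2x_l^2$ has this property.*

*Proof.* A form of even degree has this property if and only if it is sos modulo $1-\sum x_j^2$ [10]. Apply Theorem 3 to the unit sphere. ∎

The matrix cone in the corollary equals the copositive cone for $n\le5$ [20] and is strictly smaller for $n\ge6$ [12].

Whether the bounded-degree parts of a preordering, or of a quadratic module, are semialgebraic is the *membership problem* of Augustin [2]. She solved it over $\mathbb R$ in one variable. The answer is also positive when certificates have bounded degree, and when $T(g)$ contains all polynomials nonnegative on $X$, as it does on compact nonsingular surfaces [17]. In general neither condition holds; see [23] for degrees and [4] for recent sharp convergence rates. Sufficient conditions for closing the gap are given in [7, 14], and those of [14] hold for generic data. Theorem 3 covers degenerate instances as well, in every dimension.

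## 3. Linear Equations in Sums of Squares

For a ring $C$, let $S_m(C)$ be the module of symmetric $m\times m$ matrices. A matrix is *sos* if it equals $WW^T$ for some rectangular $W$ over $C$. We write $\langle W\rangle$ for the module generated by the columns of $W$, and $k(\mathfrak p)$ for the residue field of a prime $\mathfrak p$. A bar denotes passage to the residue field.

THEOREM 4. *Fix $n,m,\nu,d$. Consider tuples $(Q_1,\dots,Q_\nu,a)$, where $Q_j\in S_m(\mathbb R[x_1,\dots,x_n])$ have degree at most $d$ and $a\in\mathbb C^n$. Let $\mathcal E$ consist of the tuples for which the module $N=\sum_j\mathbb R[x]Q_j$ contains an sos matrix $S$ with $S_{11}(a)\ne0$. Then $\mathcal E$ is semialgebraic.*

*Proof of Theorem 1.* Let $N$ be generated by $\operatorname{diag}(1,P)$. Its sos elements are the matrices $\operatorname{diag}(\sigma,\sigma P)$ with $\sigma$ and $\sigma P$ sos. Such a $\sigma$ with $\sigma(a)\neq0$ exists exactly when $a$ is not bad: take $\sigma=h^2$ in one direction and $h=\sigma$ in the other. Theorem 4 gives the second assertion.

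It remains to see that $P$ has a positive multiplier exactly when it has no real bad point. If there is no real bad point, then by the Hilbert basis theorem finitely many such $\sigma$ have no common real zero. Their sum is a positive multiplier. Conversely, let $P_0$ be a positive multiplier. The Positivstellensatz gives $\tau P_0=1+\tau'$ with $\tau,\tau'$ sos. Then $\sigma=1+\tau'$ has no real zero and $\sigma P$ is sos. ∎

*Proof of Theorem 3.* Let $N$ consist of the diagonal matrices with polynomial entries $\sigma,(\sigma_I)$ satisfying $\sigma f=\sum\sigma_Ig_I$. Solving for $\sigma_\emptyset$ gives generators of $N$ that depend polynomially on the data. By Theorem 4 the following condition is semialgebraic:

$$\text{for each }a\in\mathbb C^n\text{ there is an sos }\sigma\text{ with }\sigma(a)\ne0\text{ and }\sigma f\in T(g).\tag{3}$$

For compact $X$, condition (3) is equivalent to $f\in T(g)$. This is Scheiderer's local-global principle [17], and we recall the argument. One direction is trivial. Under (3), the Nullstellensatz gives $\sum c_j\sigma_j=1$ with $\sigma_j$ sos and $\sigma_jf\in T(g)$. The sum $\sigma=\sum\sigma_j$ is positive on $X$. Choose a polynomial $u$ so close to $1/\sigma$ on $X$ that all $b_j=u+c_j(1-u\sigma)$ are positive there. Then $b_j\in T(g)$ and $\sum b_j\sigma_j=1$. Hence $f=\sum b_j(\sigma_jf)\in T(g)$.

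Finally, nonemptiness and compactness of $X$ are semialgebraic conditions, and $f^*$ is a semialgebraic function of the data. ∎

We turn to Theorem 4. Its proof begins with three preliminary lemmas.

For a submodule $N\subseteq S_m(\mathbb R[x])$, let $J(N)\subseteq\mathbb R[x]^m$ be generated by the columns of all $W$ with $WW^T\in N$. This module plays the role of the minimal face in facial reduction [6]; related ideals and their squares are used in [7]. For a module $M$ of column vectors, let $M^{[2]}$ be generated by the matrices $uv^T+vu^T$ with $u,v\in M$.

LEMMA 1. *Put $J=J(N)$.*

*(a) For each $Z\in J^{[2]}$ there is an sos matrix $S_0\in N$ such that $S_0+Z$ is sos.*

*(b) Let $B$ be the completed local ring of $\mathbb R[x]$ at a prime $\mathfrak q$. Let $W\in B^{m\times s}$ and $G\in S_s(B)$ satisfy $WGW^T\in NB$ and $\mathfrak q^k\langle W\rangle\subseteq JB$ for some $k$. If $\bar G$ is positive definite in every ordering of $k(\mathfrak q)$, then $\langle W\rangle\subseteq JB$.*

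*Proof.* (a) The matrix $Z$ is a sum of terms $uv^T+vu^T$, where $u$ and $v$ are columns of matrices $W_1$ and $W_2$ with $W_jW_j^T\in N$. Adding $W_1W_1^T+W_2W_2^T$ to such a term makes it sos.

(b) We have $\bar G=\bar U\bar U^T$ with $\bar U$ of rank $s$. If $k(\mathfrak q)$ is formally real, this follows by diagonalization, since totally positive elements are sos. Otherwise every symmetric matrix is sos, and we apply this to $\bar G-I$.

Lift $\bar U$ to $U$, with right inverse $Y$. Then
$$G=U\big(I+Y(G-UU^T)Y^T\big)U^T,$$
and the middle factor has an invertible symmetric square root, given by the binomial series. Changing $W$ without changing $\langle W\rangle$, we may thus assume $WW^T\in NB$.

Let $M=(J_{\mathfrak q}:\mathfrak q^k)\subseteq\mathbb R[x]_{\mathfrak q}^m$. By flatness of completion, $\langle W\rangle\subseteq MB$ and $WW^T\in(N_{\mathfrak q}\cap M^{[2]})B$. Choose $W_1$ with columns in $M$, congruent to those of $W$ modulo $\mathfrak q^{2k}MB$. Choose $S\in N_{\mathfrak q}$ congruent to $WW^T$ modulo $\mathfrak q^{2k}M^{[2]}B$. Faithful flatness gives

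$$S-W_1W_1^T\in\mathfrak q^{2k}M^{[2]}\subseteq J_{\mathfrak q}^{[2]}.$$

For a suitable $h\notin\mathfrak q$, the matrix $hW_1$ is polynomial and $(hW_1)(hW_1)^T+Z=h^2S\in N$, with $Z\in J^{[2]}$. Adding $S_0$ from (a) shows that $\langle hW_1\rangle\subseteq J$. Hence $\langle W\rangle\subseteq JB$. ∎

LEMMA 2. *Let $\mathcal E\subseteq\mathbb R^q$. Suppose that, for every ultrapower $R$ of $\mathbb R$, the corresponding ultrapower $\mathcal E^*\subseteq R^q$ is invariant under all field automorphisms of $R$. Then $\mathcal E$ is semialgebraic.*

*Proof.* Otherwise, by compactness, the Boolean algebra of semialgebraic sets has an ultrafilter each of whose members meets both $\mathcal E$ and its complement. Some ultrapower $R_1$ then contains tuples $b\in\mathcal E^*$ and $c\notin\mathcal E^*$ satisfying the same field formulas. By the Keisler–Shelah theorem [21], the elementarily equivalent structures $(R_1,b)$ and $(R_1,c)$ have isomorphic ultrapowers with respect to one ultrafilter. This gives an automorphism of an ultrapower of $\mathbb R$ taking $b$ to $c$, a contradiction. ∎

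From now on $R$ is an ultrapower of $\mathbb R$, with index $i$. Put $A=R[x]$, and let $A^*\supseteq A$ be the ultrapower of $\mathbb R[x]$. An element $h\in A$ is represented by real polynomials $h_i$ of bounded degree. By representing generators and relations, we attach real objects with index $i$ to ideals, submodules of finite free modules, finitely generated algebras and their homomorphisms. **Statements involving $i$ are asserted for almost all $i$.**

We use the following theorem of van den Dries and Schmidt [9], valid for any number of variables: *$A^*$ is flat over $A$, and $\mathfrak pA^*$ is prime for every prime $\mathfrak p$ of $A$.* Thus the ideals $\mathfrak p_i$ are prime. For $K=k(\mathfrak p)$ put $K_i=k(\mathfrak p_i)$, and let $K^*\supseteq K$ be their ultraproduct.

LEMMA 3. *Let $e$ be the transcendence degree of $K$ over $R$.*

*(a) The transcendence degree of $K_i$ over $\mathbb R$ is at most $e$.*

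*(b) Irreducible polynomials in $K[y]$ remain irreducible over $K^*$. Hence $K^*$ is linearly disjoint from all algebraic extensions of $K$.*

*(c) Every ordering of $K$ extends to $K^*$. If $K$ is formally real, so is $K_i$.*

*Proof.* (a) Any $e+1$ of the variables satisfy a nonzero polynomial relation modulo $\mathfrak p$. These relations pass to $\mathfrak p_i$.

(b) After scaling, the polynomial $\mu$ is monic over $A/\mathfrak p$. The ideal $(\mathfrak p,\mu)$ of $A[y]$ is prime. So $(\mathfrak p_i,\mu_i)$ is prime, and $\mu_i$ is irreducible over $K_i$.

(c) Let $c_1,\dots,c_l\in A/\mathfrak p$ be positive in an ordering of $K$. The set of $R$-points of $V(\mathfrak p)$ at which they are all positive has dimension $e$. This is a first-order statement, so by (a) the corresponding real set is Zariski dense in $V(\mathfrak p_i)$. There is therefore no identity $-1=\sum_j c_{j,i}\sigma_j$ with $\sigma_j$ sos in $K_i$. Both assertions follow. ∎

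By Lemma 2, it suffices to describe $\mathcal E^*$ in terms of the abstract field $R$, without reference to the indices $i$.

## 4. The Problem over a Function Field

Let $K=k(\mathfrak p)$, and let $N$ be a $K$-linear subspace of $S_m(K)$. For an ordering $\alpha$ of $K$, denote the real closure by $K_\alpha$. Let $O_\alpha$ be the valuation ring of elements of $K$ bounded in absolute value by an element of $R$. We give the set of orderings its constructible topology, which is compact. Matrix norms are Euclidean.

Call $W\in K^{m\times q}$ *good at $\alpha$* if there are finitely many $G_l\in S_q(K)$ with $WG_lW^T\in N$, and a constant $C\in R$, such that in $K_\alpha$

$$\|G_l\|\le C\ \text{ for all }l,\qquad \sum_l\lambda_lG_l\succeq I\ \text{ for some }\lambda_l\text{ with }|\lambda_l|\le C.\tag{4}$$

This notion has the following properties.

- **(G1)** The set of orderings at which $W$ is good is open, by Tarski's theorem.
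- **(G2)** If $W$ and $W'$ are good at $\alpha$, so are $(W,W')$ and $cW$ for $c\in K^\times$.
- **(G3)** If $W$ is good at $\alpha$ and $Y$ has entries in $O_\alpha$, then $(W,WY)$ is good at $\alpha$. To see this, use the matrices $G_l\oplus0$ and $(-YY^T)\oplus I$.

Call $N$ *strict* if some $W$ of rank $m$ is good at every ordering. This holds trivially if $K$ has no ordering. Strictness depends only on $R$, $K$ and $N$.

LEMMA 4. *Let finitely many matrices span a strict subspace $N$. There is a nonzero $\delta\in A/\mathfrak p$ with the following property. The matrices have entries in $B=(A/\mathfrak p)[1/\delta]$, and some $B_i$-linear combination of their representatives is positive definite at every real point of $\operatorname{Spec}B_i$.*

*Proof.* By compactness, finitely many lists $(G_l)$ witness the goodness of $W$ at all orderings. Replace each $G_l$ by $G_l/(1+\|G_l\|^2)$ and join the lists. Then (4) holds in every $K_\alpha$, with one list and one constant $C$. By the Artin–Lang theorem, it holds at all $R$-points of $V(\mathfrak p)$ outside a proper subvariety.

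Choose $\delta$ vanishing on that subvariety. Choose it also so that $B$ contains the entries of the given matrices, of $W$, of a right inverse of $W$ and of the $G_l$, together with coefficients expressing each $WG_lW^T$ through the given matrices. Then (4) holds at every real point of $\operatorname{Spec}B_i$, with the real constant $C_i$.

The tuples $G=(G_l)$ of real matrices satisfying (4) with constant $C_i$ form a compact set. A partition of unity and the Weierstrass theorem give polynomials $\lambda_l(G)$ such that $\sum\lambda_l(G)G_l\succ0$ on this set. The required combination is $W_i\big(\sum_l\lambda_l(G_i)G_{l,i}\big)W_i^T$. ∎

The degree of this combination may be unbounded in $i$. What matters later is that the exceptional set $\{\delta_i=0\}$ has bounded degree.

Call $N$ *nondegenerate* if its $K^*$-span contains an sos matrix $S^*$ such that $S^*c\ne0$ for every nonzero $c\in K^m$.

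LEMMA 5. *Every nondegenerate subspace is strict.*

We need two standard facts on henselian valued fields of residue characteristic zero.

- **(P1)** Suppose that two such fields contain a common trivially valued subfield $F$, have $F$-isomorphic residue fields, and have elementarily equivalent value groups. Then they satisfy the same sentences with parameters in $F$.
- **(P2)** If a formula with parameters in a subfield $F$ holds at a tuple algebraically independent over $F$, then it holds on a valuation ball around that tuple.

Both follow from Pas's theorem [15], which reduces every formula to conditions on the values and angular components of finitely many polynomials. An angular component map exists after passing to an elementary extension. The use of such transfer principles for places of function fields goes back to [11]. The reduction to valuations is in the spirit of the Bröcker–Prestel principle [16].

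*Proof of Lemma 5.* We use induction on the transcendence degree $e$ of $K$, and may assume that $K$ has an ordering. Fix $S^*=W^*W^{*T}$ as in the definition, and let $s$ be the number of columns of $W^*$. In any extension field of $K^*$,

$$S^*c\ne0\quad\text{for every nonzero vector }c\text{ algebraic over }K.\tag{5}$$

Indeed, expand $S^*$ in a $K$-basis of $K^*$. If $S^*c=0$, Lemma 3(b) shows that every coefficient matrix annihilates $c$. These matrices then have a common nonzero null vector over $K$, which is excluded.

For each ordering $\alpha$ we shall construct a matrix $W_\alpha$ and a neighbourhood $Z_\alpha$ of $\alpha$ such that:

- **(A)** at every ordering $\beta$, either $W_\alpha$ is good or its entries lie in $O_\beta$;
- **(B)** at every $\beta\in Z_\alpha$, the matrix $W_\alpha$ is good and has a right inverse over $O_\beta$.

This will suffice. Choose finitely many $Z_\alpha$ covering all orderings, and place the matrices $W_\alpha$ side by side. At a given $\beta$, the good blocks together form a good matrix with a right inverse over $O_\beta$. By (A) and (G3), adjoining the other blocks preserves goodness. The whole matrix has rank $m$, so $N$ is strict.

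*Case 1: $O_\alpha=K$.* Suppose that the $K_\alpha$-span of $N$ contains no positive definite matrix. By separation, valid over every real closed field, some nonzero $Z\succeq0$ over $K_\alpha$ is orthogonal to $N$. Extend $\alpha$ to $K^*$ and take a real closure. There $\operatorname{tr}(S^*Z)=0$, so $S^*Z=0$, contrary to (5).

All elements of $K_\alpha$ are bounded by elements of $R$. Hence the identity matrix is good at $\alpha$. Take $W_\alpha=I$, and obtain $Z_\alpha$ from (G1). This also settles $e=0$.

*Case 2: $O_\alpha\ne K$.* The ring $O_\alpha$ has finite rank, so it is contained in a valuation ring $O$ of rank one. Denote the valuation, maximal ideal, residue field and value group of $O$ by $v$, $\mathfrak n$, $\kappa$ and $\Gamma\subseteq\mathbb R$.

Choose a tuple $u$ in $O$ whose residues form a transcendence basis of $\kappa$ over $R$. Extend it to a transcendence basis $(u,t)$ of $K$. The field $F=R(u)$ is trivially valued, so $t$ is nonempty and the induction hypothesis applies to $F$. Here $F^*$ is the ultrapower of $\mathbb R(u)$. By Lemma 3(b), $\kappa'=\kappa\otimes_FF^*$ is a field.

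*Step 1. Two auxiliary valued fields.* Fix an $F$-basis $(b_j)$ of $F^*$. On $D=K\otimes_FF^*$ put $v(\sum c_jb_j)=\min v(c_j)$. The residue ring is the field $\kappa'$, so $v$ is multiplicative. The completion $\Omega$ of $D$ is a field, because inverses are given by geometric series. It is henselian, with residue field $\kappa'$ and value group $\Gamma$.

Let $\Lambda_0$ be the ultrapower of the Hahn series field $\mathbb L=\mathbb R(u)((\Gamma))$, and put $\Lambda=\kappa\otimes_F\Lambda_0$. The minimal polynomial $\mu$ over $F$ of an element of $\kappa$ remains irreducible over the residue field $F^*$ of $\Lambda_0$. Hence $\Lambda$ is a directed union of unramified extensions $\Lambda_0[y]/(\mu)$. Each of these is the ultraproduct of the fields $\mathbb L[y]/(\mu_i)$. The field $\Lambda$ is henselian, its residue field is $\kappa'$, and its value group is an ultrapower of $\Gamma$. By (P1), $\Omega$ and $\Lambda$ satisfy the same sentences over $F$.

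*Step 2. Transfer.* Let $\xi\in K^n$ be the image of $x$. Let $\psi$ be a formula with parameters in $R$ such that $\psi(\xi)$ holds in $\Omega$. We claim that there is an $R$-embedding $\iota:K^*\to\Lambda$ such that $\psi(\iota\xi)$ holds in $\Lambda$.

Write $(u,t)=\rho(\xi)$, with $\rho$ a tuple of rational functions over $R$. Consider the following formula in $t'$, with parameters in $F$:

$$\text{there is a zero }z\text{ of }\mathfrak p\text{ with }\rho(z)=(u,t')\text{ and }\psi(z).$$

It holds at $t$, hence on a ball of $\Omega$ by (P2), and hence on some ball of $\Lambda$ by Step 1.

The centre of the latter ball lies in one of the ultraproducts above. Each of its factors has infinite transcendence degree over $\mathbb R(u)$, and each ball in a factor generates that field. We can therefore choose $t'$ in the ball so that each tuple $t'_i$ is algebraically independent over $\mathbb R(u)$.

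A witness $z$ lies in a possibly larger one of these ultraproducts. Its representative $z_i$ is a zero of $\mathfrak p_i$ that generates a field of transcendence degree at least $e$ over $\mathbb R$. By Lemma 3(a), evaluation at $z_i$ embeds $K_i$. These embeddings give $\iota$.

*Step 3. A solution of full rank over $\Omega$.* Let $L\subseteq\Omega^m$ be the common kernel of all matrices $WW^T$, $W\in\Omega^{m\times s}$, that lie in the $\Omega$-span of $N$. This subspace is definable over $K$, and so are the entries of its reduced echelon basis. By (P2), those entries are algebraic over $K$.

Suppose $L\ne0$. For some monic $\chi\in K[y]$, the following statement holds in $\Omega$: some nonzero vector, whose coordinates are roots of $\chi$, is annihilated by all the matrices just described. This statement has the form $\psi(\xi)$. By Step 2, the matrix $\iota(S^*)$ annihilates a nonzero vector algebraic over $\iota(K)$. This contradicts (5).

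Thus $L=0$. Joining finitely many solutions gives a matrix $W$ over $\Omega$ of rank $m$, with $WW^T$ in the span of $N$. After scaling, $W$ has a right inverse over the valuation ring $O_\Omega$.

*Step 4. Descent to $K$.* Since $D$ is dense in $\Omega$, there are $W'$ over $D$ and $S'\in N\otimes_KD$ such that all entries of $W-W'$ and of $S'-W'W'^T$ have positive value. Then $W'$ also has a right inverse over $O_\Omega$.

Write $W'=\sum_{j=1}^hb_jW_j$ with $W_j$ over $K$, and put $V=(W_1,\dots,W_h)$. The matrix $V$ has a right inverse over $O_\Omega$, and therefore over $O$. Indeed, its columns span a free $O$-module of rank $m$, and the inverse of a basis matrix has entries in $O_\Omega\cap K=O$.

Put $b=(b_1,\dots,b_h)^T$ and

$$\mathcal H=\{\pi(bb^T):\ \pi:F^*\to F\text{ is }F\text{-linear}\}\subseteq S_h(F).$$

Expanding the products $b_jb_l$ in a basis shows that $bb^T$ lies in the $F^*$-span of $\mathcal H$. The $b_j$ are independent over $F$, so $\mathcal H$ is nondegenerate. By induction, some matrix $U$ over $F$ of rank $h$ is good for $\mathcal H$ at every ordering of $F$. Put $W_0=V(U\otimes I)$. It has a right inverse $Y$ over $O$.

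Let $H$ be a symmetric matrix over $F$ with $UHU^T=\pi(bb^T)\in\mathcal H$. The $K$-linear extension $\pi:D\to K$ does not decrease values. Hence

$$\pi(S')=W_0(H\otimes I)W_0^T+Z=W_0\big(H\otimes I+YZY^T\big)W_0^T\in N,\tag{6}$$

where $Z$, and thus $YZY^T$, has entries in $\mathfrak n$.

Let $\mathcal T$ be the set of orderings of $K$ in which $|z|\le1$ for all $z\in\mathfrak n$. It contains $\alpha$. At $\beta\in\mathcal T$, the elements of $\mathfrak n$ are smaller in absolute value than every positive element of $R$. Apply (6) to the matrices $H_l$ witnessing the goodness of $U$ at $\beta|_F$. The perturbed matrices still satisfy (4), after the $\lambda_l$ and $C$ are doubled. So $W_0$ is good at every $\beta\in\mathcal T$.

*Step 5. Localization.* Divide $W_0$ by $1+\|W_0\|^2$, so that its entries are bounded by 1 in every ordering. By (G1) and compactness, there are finitely many nonzero $z_j\in\mathfrak n$ such that $W_0$ is good wherever all $|z_j|\le1$. We take at least one $z_j$, and put $z=\sum z_j^2\in\mathfrak n\setminus\{0\}$.

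Let $Y_0$ be a right inverse of $W_0$. Since $v$ has rank one, $z^kY_0$ has entries in $\mathfrak n$ for some $k\ge1$. Set

$$W_\alpha=z^{-k}W_0,\qquad Z_\alpha=\{\beta:\ z\le1,\ \|z^kY_0\|\le1\}.$$

Then $\alpha\in Z_\alpha$. The matrix $W_\alpha$ is good where $z\le1$ and bounded where $z\ge1$. Properties (A) and (B) follow, and Lemma 5 is proved. ∎

## 5. The Problem over the Polynomial Ring

Now let $N$ be a submodule of $S_m(A)$, and put $J_i=J(N_i)$. We assume no bound on the degrees of generators of $J_i$. Instead we work with all modules of bounded degree that contain it. Denote the completed local ring at $\mathfrak p$ by $\hat A_{\mathfrak p}$.

Let $\mathcal U$ be a nonempty family of submodules of $A^m$, closed under finite intersections. For each prime $\mathfrak p$ put

$$L_{\mathfrak p}=\bigcap_{M\in\mathcal U}M\hat A_{\mathfrak p}.$$

Chevalley's lemma takes the following form:

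$$\text{for every }k\text{ there is }M\in\mathcal U\text{ with }M\subseteq L_{\mathfrak p}+\mathfrak p^k\hat A_{\mathfrak p}^m.\tag{7}$$

Indeed, the images of the modules $M\hat A_{\mathfrak p}$ modulo $\mathfrak p^k$ have finite length, so there is a least one. The least image for $k+1$ maps onto the least image for $k$. By completeness and Krull's intersection theorem, its elements lift to $L_{\mathfrak p}$.

Let $W_{\mathfrak p}$ be an $m\times s$ matrix whose columns generate $L_{\mathfrak p}$ minimally. Define

$$N[\mathfrak p]=\{\bar G:\ G\in S_s(\hat A_{\mathfrak p}),\ W_{\mathfrak p}GW_{\mathfrak p}^T\in N\hat A_{\mathfrak p}\}\subseteq S_s(k(\mathfrak p)).$$

Call $\mathcal U$ *admissible* if $N[\mathfrak p]$ is strict for every $\mathfrak p$. No condition is imposed when $s=0$. Another choice of $W_{\mathfrak p}$ changes $N[\mathfrak p]$ by a congruence, which preserves strictness. Admissibility does not refer to the indices $i$.

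LEMMA 6. *The family $\mathcal U_0$ of all submodules $M\subseteq A^m$ with $J_i\subseteq M_i$ is admissible. Moreover, let $S_i\in N_i$ be sos matrices, let $K=k(\mathfrak p)$, and let $\bar S\in S_m(K^*)$ be represented by their residues. Then $\bar S=\bar W_{\mathfrak p}\bar G\bar W_{\mathfrak p}^T$ for some $\bar G$ in the $K^*$-span of $N[\mathfrak p]$.*

*Proof.* Flatness of $A^*$ shows that $\mathcal U_0$ is closed under finite intersections. Fix $\mathfrak p$, and write $W,L,\hat A$ without the index. By the Artin–Rees lemma we can choose $k\ge1$ such that, with $C=\hat A/\mathfrak p^k\hat A$:

- (i) $L\cap\mathfrak p^k\hat A^m\subseteq\mathfrak pL$;
- (ii) if $G\in S_s(C)$ and $WGW^T\in NC$, then $\bar G\in N[\mathfrak p]$.

For (ii), apply Artin–Rees to the image of the map $G\mapsto WGW^T$ in $S_m(\hat A)/N\hat A$.

Let $C^*$ be the ultraproduct of the rings $C_i=\mathbb R[x]_{\mathfrak p_i}/(\mathfrak p_i^k)$. It is a localization of $A^*/\mathfrak p^kA^*$, so it is flat over $C$. Its residue field is $K^*$.

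Write $S_i=V_iV_i^T$. The columns of $V_i$ lie in $J_i$, so (7) gives $V_i=W_iY_i$ over $C_i$. The matrices $Y_iY_i^T$ define $G\in S_s(C^*)$ with $WGW^T\in NC^*$. By flatness, the solutions of this linear condition over $C^*$ are generated by those over $C$. By (ii), $\bar G$ lies in the span of $N[\mathfrak p]$. This proves the second assertion.

To prove strictness, we may assume that $K$ is formally real. Choose the $S_i$ so that the columns of $V_i$ generate $J_i$. By Pfister's theorem (see [16]) and Lemma 3(a), every sos element of $K_i$ is a sum of $2^n$ squares. Diagonalization then shows that $\bar G$ is sos over $K^*$. By Lemma 5, it remains to show that $\bar Gc\neq0$ for nonzero $c\in K^s$.

Suppose $\bar Gc=0$. The fields $K_i$ are formally real, so $c_i^T\bar Y_i=0$. Put

$$L'=\{Wy:\ y\in\hat A^s,\ c^T\bar y=0\}.$$

By minimality of the generators, $\mathfrak pL\subseteq L'\subsetneq L$. Let $M'$ be the inverse image of $L'C$ in $A^m$. The ultraproduct $J^*$ of the $J_i$ maps into $L'C^*$. Thus $J^*$ is contained in $M'A^*$ after localization at $\mathfrak pA^*$.

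This localization can be removed. The module $A^m/M'$ embeds in $C^m/L'C$. It therefore has a finite filtration with torsion-free $A/\mathfrak p$-modules as factors, and these embed in free $A/\mathfrak p$-modules. Since $A^*$ is flat and $\mathfrak pA^*$ is prime, elements outside $\mathfrak pA^*$ are nonzerodivisors on $(A^m/M')\otimes_AA^*$.

Hence $M'\in\mathcal U_0$, and so $L\subseteq L'+\mathfrak p^k\hat A^m$. By (i), $L=L'$, a contradiction. ∎

The next lemma shows that every admissible family is realized by actual sums of squares. An *étale neighbourhood* of $\mathfrak p$ is an étale $A$-algebra $E$ with a chosen prime over $\mathfrak p$ having residue field $k(\mathfrak p)$. Its completion at that prime is $\hat A_{\mathfrak p}$. Call a matrix $W$ over a finitely generated $A$-algebra $E$ *certified* if $\langle W_i\rangle\subseteq J_iE_i$. This property is preserved by homomorphisms of $A$-algebras and by multiplication on the right.

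We use M. Artin's approximation theorem [1]: a solution in $\hat A_{\mathfrak p}$ of finitely many polynomial equations over $A$ is congruent, modulo any prescribed power of $\mathfrak p$, to a solution in an étale neighbourhood of $\mathfrak p$.

LEMMA 7. *Let $\mathcal U$ be any admissible family and $\mathfrak p$ a prime. Choose finitely many $G_l\in S_s(\hat A_{\mathfrak p})$ with $W_{\mathfrak p}G_lW_{\mathfrak p}^T\in N\hat A_{\mathfrak p}$ whose residues span $N[\mathfrak p]$. For each $k\ge1$ there are an étale neighbourhood $E$ of $\mathfrak p$, a certified matrix $W'$ over $E$, and matrices $G'_l\in S_s(E)$, such that*

$$W'\equiv W_{\mathfrak p},\quad G'_l\equiv G_l\pmod{\mathfrak p^k\hat A_{\mathfrak p}},\qquad W'G'_lW'^T\in NE.\tag{8}$$

*Proof.* We use induction on the height of $\mathfrak p$. First observe that the assertion for a prime $\mathfrak p'$ implies

$$L_{\mathfrak p'}\subseteq\langle V\rangle\hat A_{\mathfrak p'}\quad\text{for a certified matrix }V\text{ over an étale neighbourhood }E'\text{ of }\mathfrak p'.\tag{9}$$

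Indeed, by the Noetherian property, finitely many of the approximations for $k=1,2,\dots$ generate the same $\hat A_{\mathfrak p'}$-module as all of them. Join these over a common neighbourhood and apply Krull's intersection theorem.

Put $B=\hat A_{\mathfrak p}$ and $W=W_{\mathfrak p}$.

*Step 1. The punctured spectrum.* Let $\mathfrak P$ be a nonmaximal prime of $B$. Then $\mathfrak p'=\mathfrak P\cap A$ is strictly contained in $\mathfrak p$, so (9) holds for it. There is a natural map $\hat A_{\mathfrak p'}\to\hat B_{\mathfrak P}$.

The columns of $W$ lie in $MB$ for every $M\in\mathcal U$. By (7) at $\mathfrak p'$ and by (9), they lie in $\langle V\rangle\hat B_{\mathfrak P}$ modulo every power of $\mathfrak P$. Hence they lie in this module itself.

The map $B\otimes_AE'\to\hat B_{\mathfrak P}$ identifies $\hat B_{\mathfrak P}$ with a completed local ring of the étale $B$-algebra $B\otimes_AE'$. Faithful flatness gives an identity $gW=VY$ over that algebra, with $g$ nonzero at a prime over $\mathfrak P$. The image of $\operatorname{Spec}(B\otimes_AE')[1/g]$ in $\operatorname{Spec}B$ is open and contains $\mathfrak P$.

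By quasicompactness we obtain finitely many identities

$$g_jW=V_jY_j\quad\text{over }B\otimes_AE^{(j)},\tag{10}$$

with $V_j$ certified, whose associated open sets cover $\operatorname{Spec}B\setminus V(\mathfrak p)$. For $\mathfrak p=0$ the list is empty.

*Step 2. Approximation.* Choose a finitely generated $A$-subalgebra $B_0\subseteq B$ over which $W$, the $G_l$, the identities (10) and the relations $WG_lW^T\in NB$ are all defined.

Write the complement of the associated open sets in $\operatorname{Spec}B_0$ as $V(\mathfrak a)$. Images commute with base change, so $\mathfrak aB$ contains a power of $\mathfrak p$. After enlarging $B_0$, the same is true of $\mathfrak aB_0$. Thus the covering property holds over $B_0$ and over every $B_0$-algebra.

Artin's theorem gives a homomorphism $B_0\to E$ to an étale neighbourhood, congruent to the inclusion modulo $\mathfrak p^k$. Let $W'$ and $G'_l$ be the images of $W$ and $G_l$. They satisfy (8). By (10), $W'$ is certified over each étale $E$-algebra

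$$C^{(j)}=(E\otimes_AE^{(j)})[1/g_j],$$

and the spectra of these algebras cover $\operatorname{Spec}E\setminus V(\mathfrak p)$.

Apply Lemma 4 to the matrices $\bar G_l$. After localizing $E$, we may assume that $E/\mathfrak pE=(A/\mathfrak p)[1/\delta]$, where $\delta$ is a nonzero multiple of the element supplied by that lemma.

*Step 3. Certification.* Étaleness passes to the index $i$, by the Jacobian criterion. So does the covering property, which by the Nullstellensatz is a first-order statement about points over $R(\sqrt{-1})$. By flatness of the $C^{(j)}_i$ over $E_i$, the module

$$\big(\langle W'_i\rangle+J_iE_i\big)/J_iE_i\tag{11}$$

is supported in $V(\mathfrak p_i)$.

Suppose that (11) is nonzero. Let $\mathfrak Q$ be a minimal prime of its support, and put $\mathfrak q=\mathfrak Q\cap\mathbb R[x]$. The localization of (11) at $\mathfrak Q$ has finite length. Since $E_i/\mathfrak p_iE_i$ is a localization of $\mathbb R[x]/\mathfrak p_i$, the primes $\mathfrak Q$ and $\mathfrak q$ have the same residue field. They therefore have the same completed local ring.

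By Lemma 4, some $E_i$-linear combination $G$ of the $G'_{l,i}$ is positive definite at every real point of $\operatorname{Spec}(E_i/\mathfrak p_iE_i)$. By Tarski's transfer principle, its residue is positive definite in every ordering of $k(\mathfrak q)$. Also $W'_iGW_i'^T\in N_iE_i$. Lemma 1(b) now says that the completion of (11) at $\mathfrak Q$ is zero, a contradiction. Hence $W'$ is certified. ∎

*Proof of Theorem 4.* Take a tuple $(Q_1,\dots,Q_\nu,a)$ over $R$. Let $N=\sum AQ_j$, and let $\mathfrak m\subset A$ be the maximal ideal of $a\in R(\sqrt{-1})^n$. Then $\mathfrak m_i$ is the ideal of $a_i$. We claim that the tuple belongs to $\mathcal E^*$ if and only if

$$\text{some admissible family has }\big(\bar W_{\mathfrak m}\bar G\bar W_{\mathfrak m}^T\big)_{11}\ne0\text{ for some }\bar G\in N[\mathfrak m].\tag{12}$$

(Necessity). Take sos matrices $S_i\in N_i$ with $(S_i)_{11}(a_i)\neq0$. Lemma 6 gives (12) for the family $\mathcal U_0$.

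(Sufficiency). Apply Lemma 7 at $\mathfrak m$ with $k=1$. For some $l$, the $(1,1)$ entry of $S'=W'G'_lW'^T$ is nonzero at the chosen point over $\mathfrak m$. Since $W'$ is certified and $E_i$ is flat over $\mathbb R[x]$,

$$S'_i\in N_iE_i\cap J_i^{[2]}E_i=\big(N_i\cap J_i^{[2]}\big)E_i .$$

Hence some $Z\in N_i\cap J_i^{[2]}$ has $Z_{11}(a_i)\ne0$. By Lemma 1(a), $Z=(S_0+Z)-S_0$ is a difference of two sos elements of $N_i$. One of them has a nonzero $(1,1)$ entry at $a_i$. So the tuple belongs to $\mathcal E^*$.

Condition (12) is stated in terms of the field $R$ alone, and is therefore invariant under its automorphisms. Lemma 2 completes the proof of Theorem 4, and with it the proofs of Theorems 1 and 3. ∎

## 6. Final Remarks

For fixed $n$, $d$ and $r$, the signs of finitely many integer polynomials in the coefficients determine whether a positive multiplier exists. They also determine whether the gap of a compact problem can be closed. For rational data of such a fixed format, both questions are thus decidable in polynomial time. Along a semialgebraic one-parameter family, the answer changes only finitely often. The number of connected components of the bad set of a polynomial is bounded in terms of $n$ and $d$.

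The proof does not list these polynomials or bound their degrees. Once a positive multiplier is known to exist, it can be found by trying successive degrees. Theorem 2 shows that the length of this search has no bound in terms of $n$ and $d$ alone.

Theorem 3 uses both the compactness of $X$ and the presence of all products $g_I$, in passing from (3) to $f\in T(g)$. We make no corresponding claim for noncompact sets or for Putinar certificates.

The real ground field also matters. Over a real closed extension of $\mathbb R$, Theorem 2 and Tarski's transfer principle show that $\Phi_\varepsilon$ has a positive multiplier for every positive rational $\varepsilon$, but for no positive infinitesimal $\varepsilon$. Over a proper extension, the polynomials with a positive multiplier therefore do not form a semialgebraic set when $n=4$ and $d=8$.
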